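# Page's Law on Random Spin Subsystems of Fermionic Gaussian States: Up to One Third or Not at All

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random fermionic Gaussian states fall short of Page's entanglement entropy on every finite fraction of their modes. We ask how close an *arbitrary* pure Gaussian state can come to it when read as a state of $N$ spins, through the Jordan–Wigner transformation or any other ternary-tree encoding. Let $\bar S$ be the entropy averaged over all subsets of $fN$ spins, with $0<f\le 1/2$. We prove that, for every sequence of such states, the law $\bar S=fN\log 2-o(N)$ holds either for no $f$ or exactly for $f\le 1/3$. Beyond $1/3$ the deficit is extensive, uniformly over all pure Gaussian states. We give a necessary and sufficient condition for the second alternative, which typical quasiparticle eigenstates of the periodic Ising and XY chains satisfy. The alternative and the uniform deficit persist under subextensive non-Gaussianity. Finally, for Majorana dimer states with few short cycles we obtain the whole curve, $\bar S/N\to[f-(1-f)(3f-1)_+^3]\log 2$.

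---

***Introduction.***—The entanglement entropy of highly excited states is widely used to tell chaotic quantum systems from integrable ones [1–3]. The benchmark is Page's result [4] that a subsystem of a random pure state, of at most half the total size, has nearly maximal entropy.

Bianchi, Hackl and Kieburg [5] computed the corresponding curve for Haar-random fermionic Gaussian states. It lies extensively below Page's curve at every finite subsystem fraction, and its leading term matches the eigenstate average for random quadratic Hamiltonians [6]. Translation-invariant chains also show an extensive deficit [1]. This raises the question of which limits on entanglement follow from Gaussianity alone, with no assumption of randomness or symmetry.

The question is most pressing for spins, where Gaussian states occur as eigenstates of the Ising and XY chains [7] and as outputs of matchgate circuits [8]. A single cut cannot answer it, since a Gaussian state can entangle the two halves of a chain maximally. We therefore average over all subsystems of a given size. A typical one consists of extensively many intervals. Its reduced spin state differs from the fermionic one and is in general not Gaussian [9], so the methods of [5] do not apply. Earlier work treats two intervals [9,10], sublattices of short chains numerically [9], and random partitions of ground states in the fermionic representation [11]. The approach to Page's curve under non-Gaussian gates has been studied for random circuits [12].

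In this letter we determine, for every sequence of pure Gaussian states, the fractions at which Page's law holds to leading order. There are only two possibilities: no fraction, or all fractions up to one third. The proof combines a Lee–Yang theorem, which carries Page's law from arbitrarily small fractions up to $1/3$, with a quantum percolation argument, which rules it out beyond $1/3$.

***The Page curve for spins.***—For a fraction $f\le1/2$ of $N$ spins, Page's entropy is $fN\log2-O(1)$. For a fraction $f$ of the modes of a Haar-random Gaussian state, the average entropy is [5]

$$N\big[(\log2-1)f-(1-f)\log(1-f)\big]+O(1). \tag{1}$$

We use Majorana operators $\gamma_1,\dots,\gamma_{2N}$ with $\{\gamma_a,\gamma_b\}=2\delta_{ab}$ and define the covariance matrix by $\langle\gamma_a\gamma_b\rangle=\delta_{ab}+iJ_{ab}$. A pure Gaussian state obeys Wick's theorem and has $J^2=-1$.

A *tree encoding* [13] realizes the $\gamma_a$ on $N$ spins. Give each spin $v$ four *legs* $(v,\alpha)$, with $\alpha\in\{0,x,y,z\}$. Form a rooted tree by *linking* leg $0$ of every spin except the root to one of the legs $x,y,z$ of its parent, using no leg twice. This leaves $2N+1$ unlinked legs of type $x,y,z$. To each of them assign the product of the Pauli matrices $\sigma_v^\alpha$ over the legs on the path from the root to it, itself included, where $\sigma^0=1$. These strings anticommute. Discard one of these legs and join it to leg $0$ of the root by a *closing link*. There are now $N$ links and $2N$ *free* legs, whose strings are the $\gamma_a$. The Jordan–Wigner transformation is the chain linked through its $z$ legs. The parity and Bravyi–Kitaev encodings are further examples.

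Let $S_A$ be the von Neumann entropy of a set $A$ of spins, and put

$$\bar S(f)=\binom{N}{\lfloor fN\rfloor}^{-1}\sum_{|A|=\lfloor fN\rfloor}S_A,\qquad 0<f\le\tfrac12. \tag{2}$$

A sequence of states with $N\to\infty$ *obeys Page's law at $f$* if $\bar S(f)=fN\log2-o(N)$. The sequence may skip values of $N$, and the tree encoding may vary along it.

**Theorem 1.** *For every $f\in(1/3,1/2]$ there are $c(f)>0$ and $N_0(f)$ such that every pure Gaussian state with $N\ge N_0(f)$, in every tree encoding, satisfies*

$$\bar S(f)\le\big(f\log2-c(f)\big)N. \tag{3}$$

**Theorem 2.** *For a sequence of pure Gaussian states in tree encodings, the following are equivalent.*

*(a) Page's law holds at some $f>0$.*

*(b) Page's law holds at every $f\le1/3$.*

*(c) For every $n\geq1$, the sum $K_n$ of squared connected $n$-point functions, defined in (12), is $o(N)$.*

*All three hold if*

$$\Delta:=\sum_{a,b}J_{ab}^4=o(N). \tag{4}$$

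For an arbitrary state $\rho$, pure or mixed, let $\pm ix_k$ with $x_k\ge0$ be the eigenvalues of $J$. We measure its distance from pure Gaussian states by $\nu=\frac12\sum_{k=1}^N(1-x_k)$. This is its mean number of quasiparticles above the vacuum $\psi$ of the normal modes of $J$.

**Theorem 3.** *Let $g(s)=-s\log s-(1-s)\log(1-s)+s\log15$. If $\nu\le N/32$, then in every tree encoding and for every set $A$ of spins*

$$|S_A(\rho)-S_A(\psi)|\le N\,g\big(\sqrt{8\nu/N}\big)+2\log2. \tag{5}$$

*Hence (3) holds with $c(f)/2$ whenever $N$ is large and $\nu/N$ is small enough, depending only on $f$. Moreover, (a) and (b) remain equivalent when $\nu=o(N)$.*

In a *dimer state*, each row of $J$ has a single nonzero entry $\pm1$, so $J$ pairs up the free legs. These pairs and the links form a 4-regular multigraph on the spins.

**Theorem 4.** *For a sequence of dimer states whose multigraphs have $o(N)$ cycles of each fixed length,*

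$$\lim_{N\to\infty}\frac{\bar S(f)}{N}=\big[f-(1-f)(3f-1)_+^3\big]\log2. \tag{6}$$

The remaining sections contain the proofs. We write $d_A=|A|\log2-S_A$ for the deficit, and $\mathbb E_f$ for the average over a set $A$ that contains each spin independently with probability $f$. Adding a spin raises $d_A$ by an amount between $0$ and $2\log2$. Thus $\mathbb E_fd_A/N$ is Lipschitz in $f$, uniformly in the state, and

$$fN\log2-\bar S(f)=\mathbb E_f\,d_A+O(\sqrt N). \tag{7}$$

***Four modes per spin.***—Following Kitaev [14], we place a Majorana operator $\eta_a$ on each of the $4N$ legs. The use of this representation to connect Gaussian states with 4-regular graphs is developed in [15]. We write $\eta_U$ and $\gamma_X$ for ordered products, and $\lambda_l=i\eta_a\eta_b$ for a link $l=\{a,b\}$.

A spin state $\rho$ determines a state $\tilde\rho$ of the $\eta_a$. For an even set $X$ of free legs and any set of links, put $\langle\eta_X\prod_l\lambda_l\rangle=\operatorname{Tr}\rho\gamma_X$, and give all other monomials mean zero. This is the even part of $\rho$ together with a dimer on each link. If $\rho$ is pure and Gaussian, so is $\tilde\rho=|\Psi\rangle\langle\Psi|$. Its covariance matrix $\tilde J$ is the direct sum of $J$ and one $2\times2$ block per link.

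Call a set of legs *locally even* if it contains an even number of legs of every spin. An even set $X$ of free legs extends uniquely to a locally even set $U(X)$ by adding whole tree links, namely those with an odd number of elements of $X$ below them. Multiplying the Pauli strings gives

$$\gamma_X\propto\prod_{(v,\alpha)\in U(X)}\sigma_v^\alpha. \tag{8}$$

So $\gamma_X$ acts nontrivially on a spin exactly when $U(X)$ contains two of its four legs.

Sets of legs form a group under symmetric difference. For a subgroup $\mathsf H$, let $E_{\mathsf H}$ delete all monomials $\eta_U$ with $U\notin\mathsf H$. This is the trace-preserving conditional expectation onto the span of the remaining monomials. Define $D(\mathsf H)=2N\log2-S(E_{\mathsf H}\tilde\rho)$. For $\mathsf H\subset\mathsf H'$,

$$0\le D(\mathsf H')-D(\mathsf H)=S(E_{\mathsf H'}\tilde\rho\,\|\,E_{\mathsf H}\tilde\rho)\le\log[\mathsf H':\mathsf H]. \tag{9}$$

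The upper bound holds because $E_{\mathsf H}\tilde\rho$ is the average of $[\mathsf H':\mathsf H]$ conjugates of $E_{\mathsf H'}\tilde\rho$ by monomials. Applying $E_{\mathsf H_1}$ to the relative entropy for $\mathsf H_2\subset\mathsf H_1+\mathsf H_2$, and using data processing, gives

$$D(\mathsf H_1)+D(\mathsf H_2)\le D(\mathsf H_1+\mathsf H_2)+D(\mathsf H_1\cap\mathsf H_2). \tag{10}$$

Let $\mathsf H_A$ consist of the locally even sets that contain all or none of the legs of each spin outside $A$. Then

$$|D(\mathsf H_A)-d_A|\le\log2. \tag{11}$$

Indeed, sets containing only one leg of some link have mean zero and can be removed from $\mathsf H_A$ without changing $D$. Among the others, those avoiding the closing link form a subgroup of index at most two. By (8), they are the sets $U(X)$ with $X$ even and $\gamma_X$ supported in $A$. These $\gamma_X$ in turn have index at most two among the Pauli strings on $A$. The map $\gamma_X\mapsto\eta_X\prod_{l\subset U(X)}\lambda_l$ is an isomorphism of algebras that preserves the normalized trace and the state. By (9) and its analogue for Pauli strings, $D(\mathsf H_A)$ and $d_A$ therefore exceed the same number by amounts between $0$ and $\log 2$.

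***Connected correlations.***—In this and the next two sections the state is pure and Gaussian. Each spin $v$ carries seven nontrivial even monomials $\beta_v^\mu$, which we choose Hermitian. Those on different spins commute. Let $\kappa_{\boldsymbol\mu}(v_1,\dots,v_n)$ be the joint cumulant of $\beta_{v_1}^{\mu_1},\dots,\beta_{v_n}^{\mu_n}$ in $\Psi$ if the spins are distinct, and zero otherwise. Define

$$K_n=\sum_{\boldsymbol\mu}\sum_{v_1,\dots,v_n}\kappa_{\boldsymbol\mu}(v_1,\dots,v_n)^2. \tag{12}$$

By Wick's theorem, $\kappa_{\boldsymbol\mu}$ is the sum over those pairings of the legs that connect all $n$ spins. Hence $K_n$ is an explicit polynomial in $J$. For the Jordan–Wigner chain, $K_1=\sum_v\langle\sigma_v^z\rangle^2$.

A *diagram* is a function $Q(v_1,\dots,v_p)=\prod_{e=(i,j)}M^{(e)}_{v_iv_j}$ of $p$ spin labels. Here $e$ runs over the edges of a connected multigraph with even degrees, loops allowed, and each $M^{(e)}$ is an $N\times N$ matrix of operator norm at most one. Every diagram satisfies

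$$\Big|\sum_{v_2,\dots,v_p}Q\Big|\le1\quad\text{for each }v_1, \tag{13}$$

$$\Big|\sum_{v_1,\dots,v_p}\phi(v_1,\dots,v_n)\,Q\Big|\le\sqrt N\,\|\phi\|_2\quad\text{for every }\phi\text{ and }1\le n\le p. \tag{14}$$

These follow from a theorem of Mingo and Speicher [16, Theorem 11 and Lemma 15]: for a two-edge-connected graph of such matrices, summing over all labels but two gives a matrix of norm at most one. A connected graph with even degrees is two-edge-connected. Attaching a new vertex to vertex $1$ by two identity edges gives (13). For (14), apply the Cauchy–Schwarz inequality in $v_1,\dots,v_n$. Two copies of the graph glued along these vertices form a diagram, whose total sum is at most $N$ by (13).

A one-spin weight bounded by one is a loop, and $\delta_{v_iv_j}$ is a double edge. So both bounds survive, up to constants independent of $N$, when we insert bounded weights or require labels to be equal or distinct. The blocks of $\tilde J$ with fixed leg types have norm at most one. Each cumulant is therefore a finite linear combination of diagrams.

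*Proof that (a) implies (c).* Assume inductively that $K_j=o(N)$ for $j<n$, and fix $\boldsymbol\mu$. On each spin of $A$, measure one of the seven monomials, chosen uniformly and independently. Let $s_v^\mu$ be the outcome if $\beta_v^\mu$ was measured, and zero otherwise. Consider

$$F=\sum_{v_1,\dots,v_n}\kappa_{\boldsymbol\mu}(v_1,\dots,v_n)\,s_{v_1}^{\mu_1}\cdots s_{v_n}^{\mu_n}.$$

By (13), changing one outcome changes $F$ by $O(1)$. For independent uniform signs $F$ has mean zero, and the bounded-differences inequality gives $\log\mathbb Ee^{tF}\le Ct^2N$. Given the settings, the true outcomes have relative entropy at most $D(\mathsf H_A)$ with respect to uniform signs. The variational formula for relative entropy then bounds the modulus of their mean of $F$ by $2\sqrt{CND(\mathsf H_A)}$. Averaging over the settings and using (a), (7) and (11),

$$(f/7)^n\sum_{v_1,\dots,v_n}\kappa_{\boldsymbol\mu}(v_1,\dots,v_n)\,\langle\beta_{v_1}^{\mu_1}\cdots\beta_{v_n}^{\mu_n}\rangle=o(N).$$

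The moment is $\kappa_{\boldsymbol\mu}$ plus products of lower cumulants. For each such product, apply (14) with one lower cumulant as $\phi$. The factor $\kappa_{\boldsymbol\mu}$ keeps the rest connected, so the contribution is $O(\sqrt{NK_j})=o(N)$. Hence $\|\kappa_{\boldsymbol\mu}\|_2^2=o(N)$. ∎

*Proof that (4) implies (c).* Up to a constant, $\kappa_{\boldsymbol\mu}^2$ is at most the sum of $\prod\tilde J_{ab}^2$ over connected pairings. Split each factor into its tree-link part and the remainder. The graph of a pairing has even degrees, so it cannot consist of tree links alone. Some edge $e$ therefore carries a matrix $M$ with $\sum M_{uv}^4\le\Delta+2$.

Since $e$ is not a bridge, there is a spanning tree avoiding it. Bound the factors outside this tree and $e$ by one, and sum freely over all labels except the ends of $e$. Squared entries of a contraction have row and column sums at most one, and so does the resulting kernel $p_{uv}$, which is diagonal if $e$ is a loop. Thus $\sum p_{uv}M_{uv}^2\le\sqrt{N(\Delta+2)}=o(N)$. ∎

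***Below one third.***—We now prove that (c) implies (b), which completes Theorem 2. By Lipschitz continuity it suffices to treat $f<1/3$. Let $n_2(U)$ count the spins with exactly two legs in $U$, and define

$$W(t)=\sum_{U\text{ locally even}}f^{\,n_2(U)}\,t^{|U|}\,|\langle\eta_U\rangle|^2. \tag{15}$$

We have $d_A\le\log(2^{|A|}\operatorname{Tr}\rho_A^2)$, and $2^{|A|}\operatorname{Tr}\rho_A^2$ is the sum of the squared means of the Pauli strings on $A$. Jensen's inequality and (8) give $\mathbb E_fd_A\le\log W(1)$.

**Lemma 1.** *For $f<1/3$, $W$ has no zeros in $|t|<1$.*

The proof uses the Lee–Yang method in the form given by Asano and Ruelle [17]. Zero-free polydiscs have recently been used for other fermionic problems in [18].

*Proof.* Call a polynomial *stable* if it does not vanish when all its variables lie in the open unit disc. Let $Z=\operatorname{diag}(z_a)$ and $z^U=\prod_{a\in U}z_a$. By Wick's theorem, $|\langle\eta_U\rangle|^2$ is a principal minor of $\tilde J$, so

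$$\sum_U|\langle\eta_U\rangle|^2z^U=\det(1+Z\tilde J).$$

This is stable because $\|\tilde J\|=1$.

The weights of a single spin are generated by

$$1+f\sum_{i<j}z_iz_j+z_0z_1z_2z_3=q+z_0q^*,$$

where $q=1+f(z_1z_2+z_1z_3+z_2z_3)$ and $q^*=z_1z_2z_3+f(z_1+z_2+z_3)$. On the closed polydisc $|q|\ge1-3f>0$, and on the torus $|q^*|=|q|$. The maximum principle gives $|q^*/q|\le1$, so $q+z_0q^*$ is stable.

If $c_0+c_1z+c_2z'+c_3zz'$ is stable, then setting $z=z'$ shows that $c_0\ne0$ and $|c_3|\le|c_0|$. Hence $c_0+c_3z$ is stable. Multiply $\det(1+Z'\tilde J)$ by the product of the single-spin polynomials in $z$, and apply this contraction to each pair $z_a,z_a'$. The result is stable and equals $W(t)$ when all $z_a=t$. ∎

Since $W(0)=1$ and $\deg W\le4N$, the lemma gives $\log W(t)=\sum_{m\geq1}c_mt^m$ for $|t|<1$, with $|c_m|\le4N/m$. We claim that (c) implies $c_m=o(N)$ for each $m$.

Expand both factors of $|\langle\eta_U\rangle|^2$ into cumulants. Spins joined by cumulants of either factor form connected clusters, which we call polymers. Then $W$ is the partition function of a gas of disjoint polymers, and a polymer of $p$ spins has weight $O(t^{2p})$. The Mayer expansion [19], used only as an identity of formal power series, expresses $\log W$ through families of polymers with connected overlap graph.

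It follows that $c_m$ is a fixed finite linear combination of sums, over distinct spins, of products of cumulants. In each product the cumulants connect all the spins, and every spin occurs in at least two factors. Choose a factor that is a leaf of a spanning tree of the overlap graph of the factors. The other factors still cover and connect all the spins. With the chosen factor as $\phi$, (14) bounds the sum by $O(\sqrt{NK_n})=o(N)$, proving the claim.

Consequently $\log W(t)=o(N)$ for every $0<t<1$. The coefficients of $W$ are nonnegative, so

$$\mathbb E_fd_A\le\log W(1)\le4N\log(1/t)+o(N).$$

Letting $t\uparrow1$ proves (b). ∎

***Above one third.***—Suppose that Theorem 1 fails at some $f'>1/3$. Then a sequence of pure Gaussian states obeys Page's law at $f'$, and hence satisfies (c). We derive a contradiction by showing that (c) forces an extensive deficit at $f'$.

We construct an estimator from self-avoiding paths, as is done for classical inference above the Kesten–Stigum threshold [20]. The anchors and the final sprinkling step are borrowed from percolation theory [21].

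Fix $f\in(1/3,f')$ and $0<\delta\le1/2$. Draw $A$ with density $f$ and, independently, a set $R$ of *anchor* spins with density $\delta$. Membership in $A$ and $R$ gives the *marks* of a spin. A *local vector* is a family of real numbers $y_a$, bounded uniformly in $N$, each depending only on the marks of the spin of leg $a$. We write $|y\rangle=\sum_ay_a\,e_a\otimes\Psi$, where the $e_a$ are the standard basis of $\mathbb C^{4N}$.

Introduce the matrix with Hermitian operator entries

$$\mathcal G_{ab}=-i\tilde J_{ab}\,\eta_a\eta_b. \tag{16}$$

It is a self-adjoint unitary, being the conjugate of $-i\tilde J$ by $\operatorname{diag}(\eta_a)$. Purity gives $-i\sum_b\tilde J_{ab}\eta_b\Psi=\eta_a\Psi$, as one checks by taking inner products with the vectors $\eta_c\Psi$. Hence $\mathcal G|1\rangle=|1\rangle$.

Let $w_{ab}=1/(3f)$ if $a\ne b$ are legs of the same spin of $A$, and $w_{ab}=0$ otherwise. Let $\zeta=1_A/f-1$, regarded as a local vector or as a diagonal matrix. Then

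$$w|1\rangle=|1\rangle+|\zeta\rangle,\qquad w^2=\frac{1+\zeta+2w}{3f}. \tag{17}$$

Put $T_m=(\mathcal Gw)^m\mathcal G$. Up to a constant, a term in component $a_0$ of $T_m|y\rangle$ has the form

$$\Big(\prod_{l=0}^m\tilde J_{a_lb_{l+1}}\Big)\Big(\prod_{l=1}^m1_A(v_l)\Big)\,y_{b_{m+1}}\;\eta_{a_0}(\eta_{b_1}\eta_{a_1})\cdots(\eta_{b_m}\eta_{a_m})\eta_{b_{m+1}}\Psi. \tag{18}$$

Here the legs with index $l$ belong to the spin $v_l$, and $a_l\ne b_l$. Let $P_m$ be the part of $T_m$ in which $v_0,\dots,v_{m+1}$ are distinct.

**Lemma 2.** *Under (c), $\mathbb E\|(T_m-P_m)|y\rangle\|^2=o(N)$ for every fixed $m$ and every local vector $y$.*

*Proof.* Sort the terms of $T_m-P_m$ by their first return: $j$ is the smallest index with $v_j=v_i$ for some $i<j$. It suffices to treat each pair $(i,j)$ separately.

Apart from the loop $\tilde J_{a_ib_{i+1}}\cdots\tilde J_{a_{j-1}b_j}$, the term (18) is symmetric under permutations of the pairs $(b_l,a_l)$ with $i<l<j$. It is antisymmetric under the exchange of the two legs of such a pair. These operations preserve the range of summation. We may therefore replace the loop by a constant multiple of $M_{a_ib_j}$, where

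$$M=\sum_\pi\tilde JB_{\pi(i+1)}\tilde J\cdots B_{\pi(j-1)}\tilde J,\qquad B_l=e_{b_l}e_{a_l}^{\mathsf T}-e_{a_l}e_{b_l}^{\mathsf T}.$$

Reversing the order of the factors shows that $M^{\mathsf T}=-M$, so the entry vanishes if $a_i=b_j$. Otherwise it is a constant multiple of a cumulant $\kappa_{\boldsymbol\mu}(v_i,\dots,v_{j-1})$ of bilinears. This follows by extracting the multilinear term from Wick's formula for disjoint pairs of legs,

$$\log\Big\langle\prod_l(1+t_l\eta_{b_l}\eta_{a_l})\Big\rangle=\tfrac12\operatorname{Tr}\log\Big(1-i\tilde J\sum_lt_lB_l\Big).$$

The squared norm is a sum over two paths starting at the same leg. Fix the types of all legs and the pattern of coincidences among the spins of both paths. The average over marks then gives bounded one-spin weights. Up to sign, the Majorana operators reduce to one monomial per spin. All these monomials are even, except possibly those on the two final spins.

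Apply Wick's theorem and group the pairings by their connected components. A component containing only even monomials contributes a cumulant. The path lines and Wick lines together have even degrees, because each end of a path line brings one Majorana operator and operators cancel in pairs. Removing a cumulant preserves this property. There are two cases.

If some component contains only even monomials, take its cumulant as $\phi$ in (14). The two paths keep the remaining graph connected.

Otherwise, every spin with a nontrivial monomial is joined to a final spin by Wick lines. Take the loop of the first path as $\phi$. The rest of the two paths is connected, because $v_i=v_j$. Each spin $v_l$ with $i<l<j$ either carries a nontrivial monomial or has had its bilinear cancelled. In the second event it is also visited by the rest of the paths. In both events it stays attached.

In either case (14) gives $O(\sqrt{NK_n})=o(N)$ for some fixed $n$. ∎

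Let $x$ and $y$ be local vectors with $\mathbb Ey_a=0$ for all $a$. The marks of the first and last spins of a self-avoiding path are independent of all other marks on it. Thus $\mathbb E\langle x|P_m|y\rangle=0$ and $\mathbb E\langle y|P_m^\dagger\zeta P_m|y\rangle=0$. Since $\|T_m\|\le f^{-m}$, Lemma 2 gives

$$\mathbb E\langle x|T_m|y\rangle=o(N),\qquad\mathbb E\langle y|T_m\zeta T_m|y\rangle=o(N). \tag{19}$$

By (17), $T_{m+1}^2=T_mw^2T_m=(T_m^2+T_m\zeta T_m+2T_{2m+1})/(3f)$. Induction on $m$ yields

$$\mathbb E\big\|T_m|y\rangle\big\|^2=(3f)^{-m}\,\mathbb E\langle y|y\rangle+o(N). \tag{20}$$

Now let $r=1_R/\delta$, choose $k$ with $(3f)^k\ge1/\delta$, and define the estimators $Y_a=\sum_b(P_k)_{ab}r_b$. They are Hermitian, because the factors $\mathcal G$ along a self-avoiding path commute. From $\mathcal G|1\rangle=|1\rangle$ and (17),

$$T_k|r\rangle=|1\rangle+\sum_{m=0}^{k-1}T_m|\zeta\rangle+T_k|r-1\rangle.$$

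Here $\zeta$ and $r-1$ have mean zero and variances at most $2$ and $1/\delta$. Call a leg *exposed* if it is free and its spin lies outside $A\cup R$. The mean number of exposed legs is $2N(1-f)(1-\delta)\ge N/2$. Lemma 2, (19), (20) and the triangle inequality give

$$\mathbb E\sum_{a\text{ exposed}}\langle Y_a\rangle\ge\frac N2-o(N),\qquad\mathbb E\sum_a\langle Y_a^2\rangle\le4\Lambda N+o(N), \tag{21}$$

where $\sqrt\Lambda=2+\sqrt2/\big(1-(3f)^{-1/2}\big)$. Because $3f>1$, the constant $\Lambda$ is finite and independent of $\delta$.

It remains to turn (21) into a loss of entropy. Let $\mathsf G_A\subset\mathsf H_A$ be the group of locally even sets of legs of $A$. Let $\mathsf L$ be generated by the links, and $\mathsf R$ by the single legs of the anchors. Put $\mathsf H=\mathsf G_A+\mathsf L+\mathsf R$. No element of $\mathsf H$ contains an exposed leg.

For an exposed leg $a$, let $\iota_a$ be the increase of $D$ when $\{a\}$ is adjoined to $\mathsf H$. All monomials of $Y_a$ lie in the coset $\{a\}+\mathsf H$. Passing to $E_{\mathsf H}\tilde\rho$ therefore removes the odd moments of $Y_a$ and keeps the even ones, so it symmetrizes the distribution of $Y_a$. Under a symmetric distribution, $e^{sY}/\cosh(sY)$ has mean one. By (9), data processing and the variational formula,

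$$\iota_a\ge s\langle Y_a\rangle-\langle\log\cosh(sY_a)\rangle\ge s\langle Y_a\rangle-\tfrac12s^2\langle Y_a^2\rangle.$$

Taking $s=1/(8\Lambda)$ and using (21),

$$\mathbb E\sum_{a\text{ exposed}}\iota_a\ge\frac N{32\Lambda}-o(N). \tag{22}$$

Fix an integer $\ell\ge64\Lambda$. By repeatedly cutting off a minimal subtree with at least $\ell$ spins, divide the encoding tree into at most $N/\ell+1$ connected pieces, each of at most $3\ell$ spins. For a piece $I$, let $\mathsf F_I$ be the group of even sets of its exposed legs, and put $g_I=D(\mathsf H+\mathsf F_I)-D(\mathsf H)\ge0$.

By (10), the gains from groups supported on disjoint sets of exposed legs are superadditive. By (9), restricting to even sets costs at most $\log2$. Hence $g_I\ge\sum_a\iota_a-\log2$, with the sum over the exposed legs of $I$, and

$$\mathbb E\sum_Ig_I\ge\frac N{64\Lambda}-o(N).$$

Finally, let $A''$ be a further independent set of density $\varepsilon=(f'-f)/(1-f)$, so that $A'=A\cup A''$ has density $f'$. If $I\subset A''$, any two legs of $I$ are joined by a path of links and of spins in $A'$, so $\mathsf F_I\subset\mathsf G_{A'}+\mathsf L$. Using (9), (10) and $D(\mathsf H)\ge D(\mathsf L)=N\log2$,

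$$N\log2+\sum_{I\subset A''}g_I\le D(\mathsf G_{A'}+\mathsf L+\mathsf R)\le D(\mathsf H_{A'})+(N+4|R|)\log2.$$

Each piece lies in $A''$ with probability at least $\varepsilon^{3\ell}$, independently of $g_I$. With (11),

$$\liminf_{N\to\infty}\frac{\mathbb E_{f'}d_A}{N}\ge\frac{\varepsilon^{3\ell}}{64\Lambda}-4\delta\log2. \tag{23}$$

The first term does not depend on $\delta$, so the right side is positive for small $\delta$. This contradiction proves Theorem 1. ∎

***Non-Gaussian states.***—To prove Theorem 3 we use the continuity of the entropy in the quantum Wasserstein distance [22]. Call a Hermitian operator $F$ on $(\mathbb C^4)^{\otimes N}$ *Lipschitz* if, for every $v$, it lies within $1/2$ in operator norm of an operator acting trivially on the $v$th factor. De Palma and Trevisan proved the following. If the means of every Lipschitz operator in two states differ by at most $sN$, with $s\le1/2$, then the entropies of the states differ by at most $Ng(s)$.

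Represent the $\eta_a$ on $(\mathbb C^4)^{\otimes N}$ so that the even monomials of spin $v$ act on the $v$th factor. Then $E_{\mathsf H_A}$ is a tensor product of conditional expectations. If $F$ is Lipschitz, $F'=E_{\mathsf H_A}F$ lies within $1/2$ of a polynomial in the even monomials of the spins other than $v$. Hence $\|[F',\eta_a]\|\le1$ for every leg $a$.

Let $c_k$ be the $2N$ annihilation operators of the extension $\Psi$ of $\psi$. They have the form $c_k=2^{-1/2}\sum_au_{ka}\eta_a$ with orthonormal rows $u_k$. Therefore

$$\sum_k[F',c_k]^\dagger[F',c_k]\le\tfrac12\sum_a[F',\eta_a]^\dagger[F',\eta_a]\le2N.$$

Evolve $\tilde\rho$ by the Lindblad equation with jump operators $c_k$. The mean quasiparticle number is $\nu e^{-t}$, so the state tends to $\Psi$. By the Cauchy–Schwarz inequality,

$$\Big|\frac d{dt}\langle F'\rangle\Big|=\Big|\operatorname{Re}\sum_k\langle c_k^\dagger[F',c_k]\rangle\Big|\le\sqrt{2N\nu}\;e^{-t/2}.$$

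The total change is at most $\sqrt{8N\nu}$. Applying the continuity bound to $E_{\mathsf H_A}\tilde\rho$ and $E_{\mathsf H_A}|\Psi\rangle\langle\Psi|$, and then (11), gives (5). The remaining assertions follow from Theorems 1 and 2. ∎

Note that $\nu=N/2-\|J\|_1/4$ is invariant under Gaussian unitaries. An even gate on $q$ Majorana modes changes only $q$ rows and columns of $J$, so it changes $\nu$ by at most $q$. A circuit that starts from a pure Gaussian state and reaches Page's law at some $f>1/3$ therefore needs $\Omega(N)$ such gates for fixed $q$, however many Gaussian gates it uses.

***Dimer states.***—We prove Theorem 4 by an area argument of the kind used in coding theory [23], letting $f$ range over $[0,1]$. For a dimer state, $\Psi$ is a stabilizer state whose stabilizers correspond to the group $\mathsf E$ of unions of edges of the multigraph. Thus $D(\mathsf H)=\log|\mathsf H\cap\mathsf E|$. Replacing $\mathsf H_A$ by $\mathsf H_A+\mathsf R$ changes its mean by $O(\delta N)$.

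The derivative of $\mathbb ED(\mathsf H_A+\mathsf R)$ in $f$ is the sum, over spins $v$, of the mean gain from adding $v$ to $A$. For fixed $k$, the neighbourhood of radius $k$ is a tree for all but $o(N)$ spins. In such a tree, call an outward edge *good* if the spin it reaches

- is an anchor, or
- lies in $A$ and has at least one good outward edge, or
- lies outside $A$ and has three good outward edges.

A good edge extends to a set of edges in its branch that satisfies all the constraints of $\mathsf H_A+\mathsf R$ there. For $v\notin R$, the gain is the logarithm of the number of even patterns that can occur at $v$, counted up to complementation. It is at least $\log2$ if two edges at $v$ are good, and it is $2\log2$ if three or four are.

As $k\to\infty$, the probability that an edge is good increases to the smallest solution in $[0,1]$ of $u=\delta+(1-\delta)\varphi(u)$, where

$$\varphi(u)=f\big(1-(1-u)^3\big)+(1-f)u^3=u+u(1-u)(3f-1-u).$$

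This solution is at least $p=\min\{1,(3f-1)_+\}$. The four branches are independent. Letting $N\to\infty$, then $k\to\infty$ and $\delta\to0$, we obtain for $f_1<f_2$

$$\liminf_{N\to\infty}\frac{\mathbb E_{f_2}d_A-\mathbb E_{f_1}d_A}{N\log2}\ge\int_{f_1}^{f_2}(6p^2-4p^3)\,df. \tag{24}$$

On $[0,1]$ both sides equal one, since the state is pure. The bounds for $[0,f]$ and $[f,1]$ therefore force convergence and equality. For $f\le1/2$ the integral over $[0,f]$ is $(1-f)(3f-1)_+^3$, which gives (6). ∎

For a uniformly random pairing, the expected number of cycles of each length is bounded. Indeed, there are $O(N^j)$ candidates using $j$ random pairs, and each is present with probability $O(N^{-j})$. Typical dimer states thus follow (6), with $\bar S(1/2)\sim\frac7{16}N\log2$. They have $\Delta=2N$, so condition (4) is not necessary.

***Relation to spin Hamiltonians.***—If an ensemble has $\mathbb E\Delta=o(N)$, then $\Delta\le\sqrt{N\,\mathbb E\Delta}$ with probability tending to one. Theorems 1 and 2 apply to every sequence of states with this bound. Typical members of the ensemble therefore obey Page's law exactly for $f\le1/3$.

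For the Haar ensemble of [5], the off-diagonal part of each row of $J$ is a uniform unit vector in $\mathbb R^{2N-1}$. This gives $\mathbb E\Delta=6N/(2N+1)$.

Now take a fixed quadratic Hamiltonian. Its Fock eigenstates have

$$J=\sum_{k=1}^Ns_k(p_kq_k^{\mathsf T}-q_kp_k^{\mathsf T}),\qquad s_k=\pm1,$$

where the $p_k,q_k$ form an orthonormal basis of $\mathbb R^{2N}$. The weights $\pi_k(a)=p_k(a)^2+q_k(a)^2$ satisfy $\sum_k\pi_k(a)=1$ and $\sum_a\pi_k(a)=2$. Averaging over the signs and using Jensen's inequality,

$$\mathbb E\Delta\le3\sum_{a,b}\Big(\sum_k\pi_k(a)\pi_k(b)\Big)^2\le6\sum_{k,b}\pi_k(b)^2. \tag{25}$$

It thus suffices that the mean inverse participation ratio of the normal modes tends to zero.

Consider in particular the periodic chain

$$H=-\sum_j\big(g_x\sigma_j^x\sigma_{j+1}^x+g_y\sigma_j^y\sigma_{j+1}^y+h\,\sigma_j^z\big).$$

Its quasiparticle eigenbasis consists of half the Fock states of each of two quadratic Hamiltonians, with periodic and antiperiodic boundary conditions [7]. Their Bloch modes have $\pi_k\le2/N$, so $\mathbb E\Delta\le48$ over this basis. For all couplings, all but a vanishing fraction of these eigenstates obey Page's law up to $f=1/3$, and none obeys it beyond. On contiguous blocks, by contrast, the eigenstate average has an extensive deficit at every finite fraction [1].

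***Discussion.***—We have classified the range of Page's law on random spin subsystems for all pure Gaussian states in all tree encodings. Three consequences stand out. (a) Page's law at one arbitrarily small fraction forces it up to $1/3$ and no further. (b) Maximal entanglement of a finite fraction of the spins does not signal chaos, since Ising eigenstates have it. (c) Maximal entanglement averaged over subsystems with $f>1/3$ certifies an extensive value of $\nu$. Because $\bar S$ is invariant under single-spin unitaries and relabellings, this holds in every local basis and every tree encoding at once.

For dimer states, $1/3$ is the percolation threshold of the 4-regular tree. A general Gaussian state has no underlying graph, yet the same number appears as the Lee–Yang bound in Lemma 1 and as the point where the factor $(3f)^{-m}$ in (20) begins to decay.

Our results concern the leading order in $N$, and the constant $c(f)$ comes from a proof by contradiction and is not explicit. Theorem 4 shows that it cannot exceed $(1-f)(3f-1)^3\log2$. We have not determined the curve above $1/3$ for Haar-random Gaussian states or for Ising eigenstates. It would be interesting to know whether all states satisfying (4) share one curve there, and which Gaussian states maximize it.
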